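# Converse Reference-Filter Theory for Q-Learning: The Noise Floor and Sample Complexity on Every MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case sample complexity of Q-learning is known, but it says little about the cost on a given Markov decision process (MDP). We determine this cost for constant-step-size Q-learning on every finite discounted MDP, up to logarithmic factors and an explicit lower-order term. No action gap or unique optimal policy is assumed. We bound the noise floor from above and below by one deterministic function, obtained from a Lyapunov equation and a Bellman equation with a reward bonus. The upper bound uses a linear reference filter with an arbitrary feedback gain. The lower bound is a converse theorem: whenever Q-learning is accurate, some such filter certifies it. With the best step-size, accuracy $\varepsilon$ then costs $\tau\,\Gamma(\varepsilon)/\varepsilon^2$ samples, where $\tau$ is the settling time of the underlying switching system and $\Gamma(\varepsilon)$ is determined by a finite-dimensional convex program. For small step-sizes, the same quantities govern Markovian observations.

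## 1 Introduction

Q-learning [1] is the standard model-free method for discounted MDPs. Its asymptotic convergence is classical [2, 3], and many finite-time bounds are available [4–8]. Let $H$ be the effective horizon and $d_{\min}$ the smallest sampling probability. Li et al. [7] showed that accuracy $\varepsilon$ costs about $H^4/(d_{\min}\varepsilon^2)$ samples in the worst case, with lower bounds proved on specially constructed MDPs.

Less is known about individual MDPs. Wainwright [6] gave variance-dependent upper bounds. Instance-optimal guarantees exist for variance-reduced [9] and averaged [10] Q-learning, under action-gap or related Lipschitz conditions. For the unmodified algorithm, Zhang et al. [11] and Zhang and Xie [12] fix the MDP and let the step-size $\alpha$ tend to zero. Without ties, the rescaled steady state becomes Gaussian, with a covariance given by a Lyapunov equation. With ties, the bias can have order $\sqrt\alpha$, and its coefficient is generally not explicit. These limits do not cover action gaps comparable to the noise.

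Another line of work treats Q-learning as a switching linear system (SLS) [13–15]. Lee [14] wrote the error exactly as an SLS and bounded its transient through the joint spectral radius (JSR). To bound the noise floor, he subtracted a linear *reference filter* that follows a fixed policy and receives the same noise. The resulting floor depends only on crude problem parameters. This leaves open whether a linear filter can capture the true error, which includes the nonlinear bias created by maximization.

We show that it can, on every MDP, once the policy is replaced by an arbitrary feedback gain. Each gain defines a reward bonus, and the increase of the optimal value under this bonus bounds the maximization bias. Optimizing the gain gives a function $\Psi$. Up to logarithmic factors in $\alpha$ and terms linear in $\alpha$, the noise floor equals $\Psi(\alpha)$. To our knowledge, this is the first two-sided non-asymptotic description of the error of Q-learning on an arbitrary MDP.

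The main step is the lower bound. We project the stationary iterates onto the linear span of the noise, which produces a reference filter. The Bellman slacks $\max_{a'}Q_k(s,a')-Q_k(s,a)$ are nonnegative, so their projections cannot fluctuate much more than their means. Those means then form a feasible solution of the Bellman inequality with the filter's bonus.

Several ingredients come from earlier work. Reference filters are from [14], and the zero-gain filter appears in [2, 6]. Peng [8] uses a perturbed Bellman fixed point as an upper envelope. Our estimate for the slacks adapts the level-one inequality of Boolean analysis [16]. Approximating an optimal response by a linear function of the noise is the idea behind linear decision rules [17], and covariance inequalities for feedback design are standard [18].

We treat i.i.d. observations first and Markovian observations afterwards. The results concern the last iterate with a constant step-size. We do not optimize the logarithms or the lower-order terms, and the Markovian lower bounds require a small step-size.

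## 2 Preliminaries

### 2.1 Notation

Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $\mathbf e_x$ is a standard basis vector. We write $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm. For a random scalar or vector $Y$ and $1\le p<\infty$, put $\|Y\|_p:=(\mathbb E\|Y\|_\infty^p)^{1/p}$. The letters $c,C$ denote positive universal constants that may change between occurrences. The symbol $\asymp$ means equality up to such constants, and $\widetilde\Theta,\widetilde O$ also hide logarithms.

### 2.2 Discounted Markov decision processes

The MDP has finite state and action sets $\mathcal S,\mathcal A$ and discount factor $\gamma\in(0,1)$. Put $n:=|\mathcal S||\mathcal A|$ and $H:=1/(1-\gamma)$. Each pair $x=(s,a)$ generates a random reward $r\in[0,1]$ and a next state $s'$. Let $R\in\mathbb R^n$ be the mean reward and $P\in\mathbb R^{n\times|\mathcal S|}$ the transition matrix. For a stochastic policy $\mu$, define

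$$V_Q(s):=\max_aQ(s,a),\qquad(\Pi^\mu Q)(s):=\sum_a\mu(a|s)Q(s,a),\qquad(Jf)(s,a):=f(s).$$

The optimal values satisfy $Q^*=R+\gamma PV^*$ with $V^*=V_{Q^*}$. The gaps and variances are

$$\Delta:=JV^*-Q^*\ge0,\qquad\sigma^2(x):=\operatorname{Var}\big(r+\gamma V^*(s')\mid x\big).$$

For a bonus $b\in\mathbb R^n_{\ge0}$, let $f_b\ge0$ be the increase of the optimal value function when $R$ is replaced by $R+b$. Put $\mathcal B(b):=\|f_b\|_\infty$. By the linear programming form of the Bellman equation [19], $f_b$ is the smallest solution of

$$b\le\Delta+Jf-\gamma Pf.\tag{1}$$

Hence $\mathcal B$ is monotone, convex and continuous, with $\mathcal B(0)=0$.

### 2.3 Q-learning setting

The observations $O_k=(X_k,r_{k+1},s_k')$, $k\in\mathbb Z$, form a stationary process. Let $\mathcal F_k$ be generated by $X_k$ and $(O_t)_{t<k}$. Given $\mathcal F_k$, the MDP generates $(r_{k+1},s_k')$ from the pair $X_k$. For $\alpha\in(0,1)$, the update is

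$$Q_{k+1}=Q_k+\alpha\,\mathbf e_{X_k}\big(r_{k+1}+\gamma V_{Q_k}(s_k')-Q_k(X_k)\big).$$

**Assumption 1.** The law $d$ of $X_k$ has $d_{\min}:=\min_xd(x)>0$. The table $Q_0\in[0,2H]^n$ is deterministic. One of the following models holds.

- *I.i.d. observation.* The $O_k$ are independent. We put $\ell:=1$.
- *Markovian observation.* We have $X_{k+1}=(s_k',a_{k+1})$, where a fixed behavior policy draws $a_{k+1}$. For some integer $t_{\rm mix}\ge1$, the $j$-step law from every pair is within $2^{-\lfloor j/t_{\rm mix}\rfloor}$ of $d$ in total variation. We put $\ell:=t_{\rm mix}\lceil\log_2(1/(\alpha d_{\min}))\rceil$.

The iterates stay in $[0,2H]^n$. In both models,

$$|\mathbb P(X_k=x\mid\mathcal F_{k-\ell})-d(x)|\le\alpha\,d(x).\tag{2}$$

Let $D:=\operatorname{diag}(d)$, $q_k:=Q_k-Q^*$ and $u_k:=V_{Q_k}-V^*$. Then $\|u_k\|_\infty\le\|q_k\|_\infty\le2H$, and

$$q_{k+1}=(I-\alpha D)q_k+\alpha\gamma DPu_k+\alpha\xi_k+\alpha w_k,\tag{3}$$

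where

$$\begin{aligned}\xi_k&:=\mathbf e_{X_k}\big(r_{k+1}+\gamma V^*(s_k')-Q^*(X_k)\big),\\ w_k&:=\mathbf e_{X_k}\big(\gamma u_k(s_k')-q_k(X_k)\big)-D(\gamma Pu_k-q_k).\end{aligned}$$

The additive noise satisfies $\mathbb E[\xi_k\mid\mathcal F_k]=0$ and $\|\xi_k\|_\infty\le H$. Its covariance is $W:=\operatorname{diag}(d(x)\sigma^2(x))$.

We measure the error by $\mathcal E_k(\alpha):=\sup_{Q_0}\|q_k\|_2$. Let $N(\varepsilon,\alpha)$ be the least $N$ such that $\mathcal E_k(\alpha)\le\varepsilon$ for all $k\ge N$, or $\infty$ if there is none. The sample complexity on the given instance is

$$N(\varepsilon):=\inf_{0<\alpha<1}N(\varepsilon,\alpha).$$

### 2.4 Switching linear system (SLS)

The SLS of [14] has the nonnegative modes $M_\mu:=I-\alpha D+\alpha\gamma DP\Pi^\mu$. They satisfy

$$\alpha D\mathbf 1=H(I-M_\mu)\mathbf 1.\tag{4}$$

Let $h$ be the optimal Q-function for the reward $1/d(x)$, and define the *settling time* $\tau$ by

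$$h=D^{-1}\mathbf 1+\gamma PV_h,\qquad\tau:=\|h\|_\infty.$$

Then $\max\{n,H,1/d_{\min}\}\le\tau\le H/d_{\min}$. For $\theta\in(0,1)$ we write $L_\theta:=2+\log(\tau/\theta)$.

**Lemma 1.** Every product of $k\ge1$ modes has $\|\cdot\|_\infty$-norm at most $\tau/(\alpha k)$. Some deterministic policy $\pi$ satisfies $\|M_\pi^k\|_\infty\ge1-\alpha k/\tau$ for all $k$.

See Appendix A for the proof. The JSR describes infinitely long products, whereas Lemma 1 shows that the first contraction by a constant factor takes order $\tau/\alpha$ steps.

## 3 Feedback reference filters

The reference filter of [14] is governed by a fixed mode $M_{\bar\mu}$. We replace $\Pi^{\bar\mu}$ by any matrix $K\in\mathbb R^{|\mathcal S|\times n}$. Call this gain *admissible* if all eigenvalues of

$$A_K:=-D(I-\gamma PK)$$

have negative real part. The gains $K=0$ and $K=\Pi^\mu$ are admissible. Let $\Sigma_K$ solve the Lyapunov equation

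$$A_K\Sigma_K+\Sigma_KA_K^\top+W=0,\tag{5}$$

and put

$$\nu_K:=\max_x\Sigma_K(x,x)^{1/2},\qquad b_K(x):=\big[(JK-I)\Sigma_K(JK-I)^\top\big](x,x)^{1/2}.$$

For small $\alpha$, the filter $z_{k+1}=(I+\alpha A_K)z_k+\alpha\xi_k$ has stationary covariance close to $\alpha\Sigma_K$. It uses $(Kz)(s)$ in place of the maximum at state $s$. The number $\sqrt\alpha\,b_K(s,a)$ measures how far $z(s,a)$ strays from that substitute.

**Definition 1.** The *noise profile*, the *critical step-size* and the *effective variance* are

$$\Psi(\theta):=\inf_{K\text{ admissible}}\Big\{\sqrt\theta\,\nu_K+\mathcal B\big(\sqrt\theta\,b_K\big)\Big\},$$

$$\alpha^*(\varepsilon):=\sup\{\theta\ge0:\Psi(\theta)\le\varepsilon\},\qquad\Gamma(\varepsilon):=\frac{\varepsilon^2}{\alpha^*(\varepsilon)}.$$

These quantities depend only on $(\gamma,P,\Delta,\sigma,d)$. Convexity of $\mathcal B$ gives

$$\Psi(\lambda^2\theta)\le\lambda\Psi(\theta),\qquad0\le\lambda\le1.\tag{6}$$

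The optimization over gains has a convex form. Let $\mathcal C$ be the set of $(\nu,b)\in\mathbb R\times\mathbb R^n$ for which some square-integrable random vector $(z,v)\in\mathbb R^n\times\mathbb R^{|\mathcal S|}$ satisfies

$$\mathbb E\big[D(\gamma Pv-z)z^\top+z(\gamma Pv-z)^\top D\big]+W\preceq0,\tag{7}$$

with $\|z(x)\|_2\le\nu$ and $\|(Jv-z)(x)\|_2\le b(x)$ for all $x$. Membership in $\mathcal C$ is a semidefinite feasibility problem in the second-moment matrix of $(z,v)$.

**Proposition 1.** The set $\mathcal C$ is closed and convex, and

$$\Psi(\theta)=\inf\Big\{\sqrt\theta\,\nu+\|f\|_\infty:\ (\nu,b)\in\mathcal C,\ \ \sqrt\theta\,b\le\Delta+Jf-\gamma Pf\Big\}.\tag{8}$$

Appendix B contains the proof. We next evaluate the profile in some basic cases. Write $\nu_\pi:=\nu_{\Pi^\pi}$. Call two distinct actions at one state *twins* if they have the same law of $(r,s')$ and the same sampling probability.

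**Proposition 2.**

(i) For every optimal deterministic policy $\pi$ and every $\varepsilon>0$,
$$\tfrac14\|\sigma\|_\infty^2\le\nu_\pi^2\le\Gamma(\varepsilon)\le4H^3.$$

(ii) If the optimal policy $\pi$ is unique and all positive gaps are at least $2\varepsilon$, then $\Gamma(\varepsilon)=\nu_\pi^2$.

(iii) Suppose that every action has a twin, and put $\Psi_0(\theta):=\sqrt\theta\|\sigma\|_\infty+\mathcal B(\sqrt\theta\sigma)$. Then $\Psi_0(\theta/4)\le\Psi(\theta)\le\Psi_0(\theta/2)$.

This is proved in Appendix C.

## 4 Two-sided error bounds under i.i.d. observation

**Theorem 1.** Let Assumption 1 hold with i.i.d. observation.

(i) If $L_\alpha^2\alpha H^2\le c$, then for all $k\ge0$,
$$\mathcal E_k(\alpha)\le C\,\Psi(CL_\alpha^2\alpha)+CL_\alpha^2\alpha H^2+4H\exp\Big(-\frac{c\,\alpha k}{\tau L_\alpha}\Big).$$

(ii) For every $\alpha\in(0,1)$, every $Q_0$ and every $0<\theta\le\min\{\alpha,H^{-2}\}$,
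$$\lim_{k\to\infty}\mathbb E\|Q_k-Q^*\|_\infty\ge\tfrac14\Psi\big(c\,\theta/L_\theta^2\big)-2\theta H^2.$$

(iii) For every $\alpha\in(0,1)$ and $k\ge0$, we have $\mathcal E_k(\alpha)\ge H(1-2\alpha k/\tau)$.

Part (i) is proved in Appendix E, and parts (ii) and (iii) in Appendix F. Part (ii) with $\theta=\alpha$ is the converse of part (i).

The logarithms appear inside $\Psi$, which can grow abruptly when a suboptimal action starts to compete. By (6), they become ordinary factors when we solve for the step-size. This gives the main result.

**Theorem 2.** Let Assumption 1 hold with i.i.d. observation. For every $\varepsilon\in(0,\frac12]$, with $L:=L_\varepsilon$,

$$\tau\left(\frac{c\,\Gamma(\varepsilon)}{L^2\varepsilon^2}-\frac{H^2}{\varepsilon}\right)\ \le\ N(\varepsilon)\ \le\ CL^4\,\tau\left(\frac{\Gamma(\varepsilon)}{\varepsilon^2}+\frac{H^2}{\varepsilon}\right).$$

In particular,

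$$N(\varepsilon)=\widetilde\Theta\left(\frac{\tau\,\Gamma(\varepsilon)}{\varepsilon^2}\right)\qquad\text{whenever}\quad\varepsilon\le\frac{c\,\Gamma(\varepsilon)}{L^2H^2}.$$

See Appendix G for the proof. The lower bound covers every step-size in $(0,1)$. Its factor $\tau$ reflects the worst initial table, while the restriction on the step-size holds for every initial table.

By Proposition 2(i), the two sides match as soon as $\varepsilon\le c\|\sigma\|_\infty^2/(LH)^2$. This range does not involve the action gaps, and it depends on $n$ and $d_{\min}$ only through $L$. The same proposition gives $N(\varepsilon)=\widetilde O(\tau H^3/\varepsilon^2)$ on every instance. Since $\tau\le H/d_{\min}$, this contains the worst-case rate of [7].

## 5 Two-sided error bounds under Markovian observation

Along a single trajectory, $\xi_k$ is still a martingale difference with covariance $W$. As a result, the mixing time affects only lower-order terms and logarithms.

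**Theorem 3.** Let Assumption 1 hold with Markovian observation.

(i) If $L_\alpha^2\alpha\ell H^2\le c$, then for all $k\ge0$,
$$\mathcal E_k(\alpha)\le C\,\Psi(CL_\alpha^2\alpha)+CL_\alpha^2\alpha\ell H^2+4H\exp\Big(-\frac{c\,\alpha k}{\tau L_\alpha}\Big).$$

(ii) If $\alpha\ell H^2\le1$, then $\lim_k\mathcal E_k(\alpha)\ge c\,\Psi(c\,\alpha/L_\alpha^2)-C\alpha\ell H^2$.

(iii) For all $k\ge0$, we have $\mathcal E_k(\alpha)\ge H(1-2\alpha k/\tau)-16\alpha\ell H^2$.

(iv) Let $\varepsilon\in(0,\frac12]$ and $L:=L_{\varepsilon/t_{\rm mix}}$. Let $N_{\rm M}(\varepsilon)$ be the infimum of $N(\varepsilon,\alpha)$ over step-sizes with $32\alpha\ell H^2\le\varepsilon$. Then
$$\frac{c\,\tau\,\Gamma(\varepsilon)}{L^2\varepsilon^2}\le N_{\rm M}(\varepsilon)\le CL^5\tau\left(\frac{\Gamma(\varepsilon)}{\varepsilon^2}+\frac{t_{\rm mix}H^2}{\varepsilon}\right).$$

Appendices E–G treat both observation models together.

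## 6 Illustrations

Both examples use i.i.d. observation.

**Example 1 (a plateau).** Take one state and four actions, sampled uniformly. Two actions pay $\frac12+\Delta_0$ deterministically, where $0<\Delta_0\le\frac12$. The other two pay a Bernoulli$(\frac12)$ reward. Then $\tau=4H$, and Proposition 2(iii) applies with

$$\Psi_0(\theta)=\tfrac12\sqrt\theta+H\big(\tfrac12\sqrt\theta-\Delta_0\big)_+.$$

Hence, for $\varepsilon\le c/(LH)^2$,

$$N(\varepsilon)=\widetilde\Theta\left(\frac{H}{\min\{\varepsilon,\ \Delta_0+\varepsilon/H\}^2}\right).$$

For small $\Delta_0$, accuracy $H\Delta_0$ therefore costs as much as accuracy $\Delta_0$, up to logarithms. Extrapolating from the limit $\varepsilon\to0$ underestimates the cost at $\varepsilon=H\Delta_0$ by a factor of order $H^2$.

**Example 2 (bias caused by unequal sampling).** Take two states that alternate deterministically, with $\gamma\ge\frac12$. Both actions at state 1 pay zero. At state 2, the first action pays a Bernoulli$(\frac12)$ reward and the second pays zero. Sample the pairs $(1,1),(1,2),(2,1),(2,2)$ with probabilities

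$$d=\tfrac14(1+\delta,\ 1-\delta,\ 1,\ 1),\qquad0\le\delta\le\tfrac12.$$

Here $\tau\asymp H$, and Appendix H shows that $\Gamma(\varepsilon)\asymp H+\delta^2H^2$. Thus, for $\varepsilon\le c/(L^2H)$,

$$N(\varepsilon)=\widetilde\Theta\left(\frac{H^2+\delta^2H^3}{\varepsilon^2}\right).$$

The two actions at state 1 are identical and noiseless. When $\delta>0$, they track the noisy value of state 2 with different delays, and the maximum selects whichever is currently higher.

Changing the sampling probabilities by constant factors thus changes the cost by a factor of order $H$ on the same MDP. Consequently, no bound that depends on $d$ only through the orders of magnitude of its entries can be tight on all instances.

## 7 Conclusion

Linear reference filters with a free feedback gain describe the noise floor of Q-learning from both sides, including its maximization bias. Together with the settling time of the SLS, they determine the leading term of the sample complexity on each MDP up to logarithms. We leave open the exact lower-order term, time-varying step-sizes, and whether gains of the form $\Pi^\mu$ always suffice.

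## References

[1] C. Watkins and P. Dayan. Q-learning. *Machine Learning*, 1992.

[2] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 1994.

[3] T. Jaakkola, M. I. Jordan and S. P. Singh. On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation*, 1994.

[4] E. Even-Dar and Y. Mansour. Learning rates for Q-learning. *JMLR*, 2003.

[5] C. L. Beck and R. Srikant. Error bounds for constant step-size Q-learning. *Systems & Control Letters*, 2012.

[6] M. J. Wainwright. Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.

[7] G. Li, C. Cai, Y. Chen, Y. Wei and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. arXiv:2102.06548.

[8] Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901.

[9] K. Khamaru, E. Xia, M. J. Wainwright and M. I. Jordan. Instance-optimality in optimal value estimation: Adaptivity via variance-reduced Q-learning. arXiv:2106.14352.

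[10] X. Li, W. Yang, J. Liang, Z. Zhang and M. I. Jordan. A statistical analysis of Polyak–Ruppert averaged Q-learning. arXiv:2112.14582.

[11] Y. Zhang, D. Huo, Y. Chen and Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023.

[12] Y. Zhang and Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922.

[13] D. Lee, J. Hu and N. He. A discrete-time switching system analysis of Q-learning. *SIAM J. Control Optim.*, 2023.

[14] D. Lee. Lyapunov-certified direct switching theory for Q-learning. arXiv:2604.19569.

[15] D. Lee. Sign-separated asymmetric finite-time error analysis of Q-learning. arXiv:2605.16103.

[16] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 1996.

[17] D. Kuhn, W. Wiesemann and A. Georghiou. Primal and dual linear decision rules in stochastic and robust optimization. *Mathematical Programming*, 2011.

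[18] S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[19] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[20] M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

[21] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

# Appendix

## A Proof of Lemma 1

The equation for $h$ gives $M_\mu h\le h-\alpha\mathbf 1$, with equality when $\mu$ is greedy for $h$. Put $\Phi_j:=M_{\mu_{k-1}}\cdots M_{\mu_j}$ and $\Phi_k:=I$. Since $M_\mu\mathbf 1\le\mathbf 1$,

$$\Phi_jh\le\Phi_{j+1}h-\alpha\Phi_{j+1}\mathbf 1\le\Phi_{j+1}h-\alpha\Phi_0\mathbf 1.$$

Summing over $j$ yields $0\le h-\alpha k\Phi_0\mathbf 1$, which is the first claim. If $\pi$ is greedy for $h$, then $M_\pi^kh\ge h-\alpha k\mathbf 1$. Hence $\tau\|M_\pi^k\|_\infty\ge\tau-\alpha k$. ∎

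## B Proof of Proposition 1

For admissible $K$, let $z^K$ be the stationary solution of

$$\mathrm dz^K=A_Kz^K\,\mathrm dt+W^{1/2}\,\mathrm dB_t,\tag{9}$$

with one Brownian motion $B$ shared by all gains. Its covariance is $\Sigma_K$.

A convex combination $(z,v)$ of pairs $(z^K,Kz^K)$ is stationary and satisfies $\mathrm dz=D(\gamma Pv-z)\,\mathrm dt+W^{1/2}\mathrm dB_t$. By Itô's formula, it satisfies (7) with equality. The triangle inequality then shows that $\mathcal C$ contains all convex combinations of the points $(\nu_K,b_K)$.

Conversely, let $(z,v)$ witness $(\nu,b)\in\mathcal C$. Add to $z$ an independent $\mathcal N(0,\delta^2I)$ vector, and call the result $z'$. Put

$$\Sigma:=\mathbb E[z'z'^\top]\succ0,\qquad K:=\mathbb E[vz'^\top]\Sigma^{-1}.$$

Then $A_K\Sigma=\mathbb E[D(\gamma Pv-z)z^\top]-\delta^2D$, so (7) gives

$$A_K\Sigma+\Sigma A_K^\top+W\preceq-2\delta^2D\prec0.$$

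By Lyapunov's theorem, $K$ is admissible and $\Sigma_K\preceq\Sigma$. Moreover, $(JK-I)z'$ is the orthogonal projection of $Jv-z'$ onto the span of the coordinates of $z'$. Therefore $\nu_K\le\nu+\delta$ and $b_K\le b+\delta\mathbf 1$. Letting $\delta\downarrow0$ and using (1) proves (8).

A bounded sequence in $\mathcal C$ has bounded witnessing second-moment matrices, so $\mathcal C$ is closed. It is also closed under increasing $\nu$ or $b$. The two directions above now imply convexity. ∎

## C Proof of Proposition 2

*Proof of (i).* The diagonal of (5) gives $\sigma^2(x)\le2(1+\gamma)\nu_\pi^2$, which implies the first inequality.

For the second, write $\Pi:=\Pi^\pi$ and take any admissible $K$. Since $\Pi J=I$, the processes (9) satisfy

$$\frac{\mathrm d}{\mathrm dt}(z^\Pi-z^K)=A_\Pi(z^\Pi-z^K)-\gamma DP\Pi(JK-I)z^K.$$

The matrices $e^{tA_\Pi}$ are nonnegative. By Minkowski's inequality, the vector of standard deviations of $z^\Pi-z^K$ is at most

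$$(-A_\Pi)^{-1}\gamma DP\Pi b_K=\gamma P(I-\gamma\Pi P)^{-1}\Pi b_K.$$

Since $\Pi\Delta=0$, inequality (1) gives $f_b\ge(I-\gamma\Pi P)^{-1}\Pi b$. Hence $\sqrt\theta\nu_\pi\le\sqrt\theta\nu_K+\mathcal B(\sqrt\theta b_K)$. Thus $\Psi(\theta)\ge\sqrt\theta\nu_\pi$, and $\Gamma(\varepsilon)\ge\nu_\pi^2$.

The third inequality uses a total-variance argument as in [20]. Put $\widetilde V:=H\mathbf 1-V^*$. The variable $H-r-\gamma V^*(s')=1-r+\gamma\widetilde V(s')$ has conditional mean at least $\widetilde V(s)\ge0$. Its square is at most $2H+\gamma\widetilde V(s')^2$. Therefore, with componentwise squares,

$$\sigma^2\le2H\mathbf 1+\gamma P\widetilde V^2-J\widetilde V^2.$$

Under any policy, the discounted sum of $\sigma^2$ is thus at most $2H^2$. By Cauchy–Schwarz, that of $\sigma$ is at most $\sqrt{2H^3}$. The gain $K=0$ has $\Sigma_0=\frac12\operatorname{diag}(\sigma^2)$ and $b_0=\sigma/\sqrt2$. It gives $\Psi(\theta)\le2\sqrt{\theta H^3}$.

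*Proof of (ii).* For $K=\Pi^\pi$, the vector $b_K$ vanishes on optimal pairs and is at most $2\nu_\pi$ elsewhere. If $\sqrt\theta\nu_\pi\le\varepsilon$, then $\sqrt\theta b_K\le\Delta$, so $\mathcal B(\sqrt\theta b_K)=0$ and $\Psi(\theta)\le\varepsilon$. Hence $\Gamma(\varepsilon)\le\nu_\pi^2$, and (i) gives equality.

*Proof of (iii).* The gain $K=0$ gives the upper bound. For twins $x,x'$, put $a:=\mathbf e_x-\mathbf e_{x'}$. Every gain satisfies

$$a^\top A_K=-d(x)a^\top,\qquad a^\top(JK-I)=-a^\top.$$

By (5), $a^\top\Sigma_Ka=\sigma^2(x)$. Hence $2\nu_K\ge\sigma(x)$ and $b_K(x)+b_K(x')\ge\sigma(x)$. The right side of (1) takes the same value at twins. So every $f$ that is feasible for $\sqrt\theta b_K$ is feasible for $\sqrt\theta\sigma/2$. ∎

## D Noise estimates

We use the following form of Rosenthal's inequality [21, Theorem 4.1]. For real martingale differences $Y_t$ with conditional variances $v_t$, and for $p\ge2$,

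$$\Big\|\sum_tY_t\Big\|_p\le C\sqrt p\,\Big\|\Big(\sum_tv_t\Big)^{1/2}\Big\|_p+Cp\,\big\|\max_t|Y_t|\big\|_p.\tag{10}$$

The variables $\xi_t(x)$ are mutually orthogonal, with variances $W_x:=d(x)\sigma^2(x)$. Coordinates with $W_x=0$ vanish and are omitted from linear combinations.

**Lemma 2.** Let $Y=\sum_{t,x}c_t(x)\xi_t(x)$, where the coefficients are deterministic, square-summable and bounded in absolute value by $\bar c$. For $p\ge2$,

$$\|Y\|_p\le C\big(\sqrt p\,\|Y\|_2+p\sqrt\ell\,H\bar c\big).$$

*Proof.* By Fatou's lemma, it suffices to treat finite sums. Put $m:=H^2\bar c^2$. The conditional variances are $v_t=c_t(X_t)^2\sigma^2(X_t)\in[0,m]$. Since $e^y\le1+2y$ on $[0,1]$, (2) gives

$$\mathbb E[e^{v_t/m}\mid\mathcal F_{t-\ell}]\le\exp(4\,\mathbb Ev_t/m).$$

Let $S$ be the sum of $v_t$ over one residue class modulo $\ell$. Iterated conditioning gives $\mathbb Ee^{S/m}\le e^{4\mathbb ES/m}$, and hence $\|S\|_{p/2}\le4\mathbb ES+Cpm$. Adding the classes yields

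$$\Big\|\sum_tv_t\Big\|_{p/2}\le4\|Y\|_2^2+Cp\ell m.$$

The increments of $Y$ are bounded by $\sqrt m$, so (10) completes the proof. ∎

A general filter may put a large weight on a single observation. We control these weights by smoothing the noise. Fix $\Lambda>0$, put $\kappa_x:=\min\{1,W_x/\Lambda^2\}$, and define

$$\tilde\xi_t(x):=\kappa_x\sum_{i\ge0}(1-\kappa_x)^i\xi_{t-i}(x),\qquad\zeta_t(x):=\sum_{i\ge1}(1-\kappa_x)^i\xi_{t-i}(x).$$

Both are zero when $W_x=0$, and

$$\xi_t=\tilde\xi_t+\zeta_{t+1}-\zeta_t.\tag{11}$$

Define a linear operator $\mathsf S$ on square-integrable functions of the observations as follows. It projects orthogonally onto the closed span of the $\xi_t(x)$, and then replaces each $\xi_t(x)$ by $\tilde\xi_t(x)$. It annihilates constants and commutes with the time shift. On vectors, it acts coordinatewise.

**Lemma 3.** For $p\ge2$, put $\chi_p:=C(\sqrt p+p\sqrt\ell H/\Lambda)$. Every square-integrable scalar $Y$ satisfies

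$$\|\mathsf SY\|_2\le\|Y\|_2,\qquad\|\mathsf SY\|_p\le\chi_p\|Y\|_2,\qquad\|\mathsf SY\|_2\le\chi_p\|Y\|_{p/(p-1)}.$$

Moreover, $\|\zeta_t(x)\|_2\le\Lambda$ and $\|\zeta_t(x)\|_p\le\chi_p\Lambda$.

*Proof.* Let $c_t(x)$ be the coefficients of the projection of $Y$, so that $\sum_{t,x}W_xc_t(x)^2\le\|Y\|_2^2$. The operator $\mathsf S$ convolves $c_\cdot(x)$ with a probability vector whose squared entries sum to at most $\kappa_x$. Young's inequality gives the first bound. By Cauchy–Schwarz, each new coefficient has absolute value at most

$$\sqrt{\kappa_x/W_x}\,\|Y\|_2\le\|Y\|_2/\Lambda.$$

Lemma 2 now gives the second bound.

The adjoint $\mathsf S^*$ uses the time-reversed convolution, so it satisfies the second bound as well. By Hölder's inequality,

$$\|\mathsf SY\|_2^2=\mathbb E[Y\,\mathsf S^*\mathsf SY]\le\|Y\|_{p/(p-1)}\,\chi_p\|\mathsf SY\|_2.$$

This is the third bound.

Finally, $\zeta_t(x)=0$ if $\kappa_x=1$. Otherwise its variance is at most $W_x/\kappa_x=\Lambda^2$, and Lemma 2 applies with $\bar c=1$. ∎

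We next filter the multiplicative noise. For a starting time $j$, define

$$\eta_k:=\alpha\sum_{t=j}^{k-1}(I-\alpha D)^{k-1-t}w_t.\tag{12}$$

For a run started at time zero, we set $Q_t:=Q_0$ when $t<0$. For the stationary run in Appendix F, we allow $j=-\infty$.

**Lemma 4.** We have $|\mathbb E[w_t(x)\mid\mathcal F_{t-\ell}]|\le16\alpha\ell H\,d(x)$. If $\alpha\ell\le1$ and $p\ge2$, then

$$\|\eta_k(x)\|_p\le Cp\Big(\sqrt{\alpha\ell}\sup_{j-\ell\le t<k}\|q_t\|_p+\alpha\ell H\Big).$$

*Proof.* Each update has size at most $2\alpha H$. Replacing $(q_t,u_t)$ by $(q_{t-\ell},u_{t-\ell})$ therefore changes $w_t(x)$ by at most $4\alpha\ell H(1_{\{X_t=x\}}+d(x))$. After the replacement, the conditional mean is

$$\big(\mathbb P(X_t=x\mid\mathcal F_{t-\ell})-d(x)\big)(\gamma Pu_{t-\ell}-q_{t-\ell})(x).$$

By (2), the two contributions are at most $12\alpha\ell Hd(x)$ and $4\alpha Hd(x)$. This proves the first claim.

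Put $a_t:=\alpha(1-\alpha d(x))^{k-1-t}$. Since $\sum_ta_td(x)\le1$, the conditional means contribute at most $16\alpha\ell H$ to $\eta_k(x)$.

Let $Y_t:=w_t(x)-\mathbb E[w_t(x)\mid\mathcal F_{t-\ell}]$. These variables are martingale differences along each residue class modulo $\ell+1$. The variable $Z_t:=\|q_{t-\ell}\|_\infty+2\alpha\ell H$ is $\mathcal F_{t-\ell}$-measurable, and $|w_t(x)|\le2Z_t(1_{\{X_t=x\}}+d(x))$. For $m\ge2$, it follows that

$$\mathbb E[|Y_t|^m\mid\mathcal F_{t-\ell}]\le(CZ_t)^md(x).$$

Within one class, $\alpha\ell\le1$ gives

$$\sum_ta_t^md(x)\le\frac{\alpha^md(x)}{1-(1-\alpha d(x))^\ell}\le\frac{2\alpha^{m-1}}{\ell}\le2\Big(\frac\alpha\ell\Big)^{m/2}.$$

Use $m=2$ for the first term of (10). For the second, bound the $p$th power of the maximum by the sum of $p$th powers, and use $m=p$. Each class contributes at most $Cp\sqrt{\alpha/\ell}\,\sup_t\|Z_t\|_p$. Adding the $\ell+1$ classes proves the lemma. ∎

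## E Proof of Theorems 1(i) and 3(i)

Put $p:=L_\alpha$ and $\theta:=C_1p^2\alpha$, where $C_1$ is a large constant. Fix an admissible $K$, and write

$$A:=A_K,\qquad b:=\sqrt\theta\,b_K,\qquad f:=f_b,\qquad\psi:=\sqrt\theta\,\nu_K+\|f\|_\infty.$$

Use Lemma 3 with $\Lambda:=p\sqrt\ell H$. Then $\chi_m\le Cp$ for $2\le m\le p^2$.

*Step 1: the reference filter.* Define

$$z_t:=\alpha\sum_{i\ge0}e^{\alpha iA}\tilde\xi_{t-1-i},\qquad\bar z_t:=\frac1\alpha\int_0^\alpha e^{rA}z_t\,\mathrm dr.$$

Then

$$z_{t+1}=z_t+\alpha A\bar z_t+\alpha\tilde\xi_t.\tag{13}$$

The coefficients of $\tilde\xi_{t-1-i}$ in $\bar z_t$ and in $\bar z_t-z_t$ are, respectively,

$$\int_{\alpha i}^{\alpha(i+1)}e^{rA}\,\mathrm dr\qquad\text{and}\qquad\int_{\alpha i}^{\alpha(i+1)}(\alpha(i+1)-r)Ae^{rA}\,\mathrm dr.$$

Recall that $\Sigma_K=\int_0^\infty e^{rA}We^{rA^\top}\mathrm dr$ and $\tilde\xi_t=\mathsf S\xi_t$. Cauchy–Schwarz and Lemma 3 give, for $a\in\mathbb R^n$ and $2\le m\le p^2$,

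$$\begin{aligned}\|a^\top\bar z_t\|_m&\le Cp\,(\alpha\,a^\top\Sigma_Ka)^{1/2},\\ \|a^\top(\bar z_t-z_t)\|_m&\le Cp\,(\alpha^3a^\top A\Sigma_KA^\top a)^{1/2}.\end{aligned}\tag{14}$$

By (1), $b(x)\le\|f\|_\infty$ on optimal pairs. Writing $Kz$ at a state as the sum of $z$ and $(JK-I)z$ at an optimal action shows that $\theta(K\Sigma_KK^\top)(s,s)\le\psi^2$. Hence $\theta(A\Sigma_KA^\top)(x,x)\le4\psi^2$. With $\delta_t:=\alpha\zeta_t+z_t-\bar z_t$, we obtain

$$\|\bar z_t(x)\|_p\le C\psi,\qquad\|\delta_t(x)\|_p\le C\alpha\big(p^2\sqrt\ell H+\psi\big).\tag{15}$$

Now let $Y:=((JK-I)\bar z_t)(x)$. For large $C_1$, (14) gives $\|Y\|_{p^2}\le b(x)/e$. If $b(x)>0$, then $(|Y|-b(x))_+\le|Y|^p/b(x)^{p-1}$. If $b(x)=0$, then $Y=0$. In both cases,

$$\|(|Y|-b(x))_+\|_p\le e^{-p}b(x)\le\alpha(1+\psi),\tag{16}$$

because $e^{-p}\le\alpha/H$ and $b(x)\le H+\psi$. Let $o_t$ be the maximum over $x$ of these excesses, so that $|(JK-I)\bar z_t|\le b+o_t\mathbf 1$.

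*Step 2: cancellation of the noise.* Put $T:=\lceil2\tau/\alpha\rceil\lceil\log_2(1/\alpha)\rceil$. By Lemma 1, every product of $T$ modes has norm at most $\alpha$. Fix $k\ge T$, and start (12) at $j:=k-T$. Define

$$y_t:=q_t-\eta_t-\alpha\zeta_t-z_t,\qquad\varrho:=\max_{j\le t\le k}\big(2\|\delta_t\|_\infty+\|\eta_t\|_\infty+o_t\big).$$

By (3) and (11)–(13),

$$y_{t+1}=y_t-\alpha D(y_t+\delta_t)+\alpha\gamma DP(u_t-K\bar z_t).\tag{17}$$

Since $u_t(s)=\max_a(q_t-\Delta)(s,a)$ and $q_t=y_t+\delta_t+\eta_t+\bar z_t$,

$$(u_t-K\bar z_t)(s)=\max_a\big[y_t+\delta_t+\eta_t-(JK-I)\bar z_t-\Delta\big](s,a).$$

Put $y_t^\pm:=\pm y_t-\gamma Pf$. Inequality (1) implies

$$\pm(u_t-K\bar z_t)\le f+V_{y_t^\pm}+\big(\|\delta_t\|_\infty+\|\eta_t\|_\infty+o_t\big)\mathbf 1.$$

For the plus sign, apply (1) to each action. For the minus sign, bound the maximum from below by its value at an optimal action, where $\Delta=0$.

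Substituting into (17) gives $y^\pm_{t+1}\le M_{\pi_t^\pm}y_t^\pm+\alpha\varrho D\mathbf 1$, where $\pi_t^\pm$ is greedy for $y_t^\pm$. By (4), this reads

$$y_{t+1}^\pm-H\varrho\mathbf 1\le M_{\pi_t^\pm}(y_t^\pm-H\varrho\mathbf 1).$$

Iterating $T$ times yields $\|y_k\|_\infty\le\psi+H\varrho+\alpha(\|y_j\|_\infty+\psi)$. Also $\|y_j\|_\infty\le2H+\varrho+\|\bar z_j\|_\infty$. Therefore, pathwise,

$$\|q_k\|_\infty\le2\psi+\|\bar z_k\|_\infty+\|\bar z_j\|_\infty+3H\varrho+2\alpha H.\tag{18}$$

*Step 3: absorbing the multiplicative noise.* Each maximum in (18) involves at most $n(T+1)\le e^{Cp}$ variables. Taking it therefore costs only a constant factor in $\|\cdot\|_p$. The step-size condition gives $\alpha H\le1$ and $\ell\le1/\alpha\le T$. Combining (15), (16), (18) and Lemma 4, we get

$$\|q_k\|_p\le F+CpH\sqrt{\alpha\ell}\max_{k-2T\le t<k}\|q_t\|_p,\qquad F:=C\psi+Cp^2\alpha\ell H^2.$$

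The same condition makes the coefficient of the maximum at most $\frac12$. Since $\|q_t\|_p\le2H$, induction on $i$ gives

$$\|q_k\|_p\le2F+2H\,2^{-i}\qquad\text{for all }k\ge2iT.$$

Finally, $T\le C\tau p/\alpha$, and no constant depends on $K$ or $Q_0$. Taking the infimum over $K$ proves both upper bounds. ∎

## F Proof of Theorems 1(ii)–(iii) and 3(ii)–(iii)

*Step 1: the stationary run.* Each update is nonexpansive in $\|\cdot\|_\infty$. A block of updates that visits every pair contracts by the factor $1-\alpha/H$. Almost surely, there are infinitely many disjoint such blocks in each time direction.

Runs started at time $-j$ therefore converge, as $j\to\infty$, to a stationary run in which $Q_k$ is a function of $(O_t)_{t<k}$. Runs started at time zero approach it almost surely, uniformly in $Q_0$. By bounded convergence, the limits in the theorems are the corresponding moments of this stationary run.

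We use this run in Steps 2–5, with $j=-\infty$ in (12). By (3),

$$q_{k+1}-\eta_{k+1}=(I-\alpha D)(q_k-\eta_k)+\alpha\gamma DPu_k+\alpha\xi_k.\tag{19}$$

Put $\bar u:=\mathbb Eu_k$ and $\bar{\mathcal E}:=\mathbb E\|q_k\|_\infty$, so that $\|\bar u\|_\infty\le\bar{\mathcal E}$. Taking means in (19) gives $\mathbb E[q_k-\eta_k]=\gamma P\bar u$.

The Bellman slack $g_k:=JV_{Q_k}-Q_k=\Delta+Ju_k-q_k$ lies in $[0,2H]^n$. Because it is nonnegative, its first absolute moment equals its mean:

$$\mathbb E|g_k|=\Delta+J\bar u-\gamma P\bar u-\mathbb E\eta_k.\tag{20}$$

*Step 2: a level-one inequality.* Fix $0<\theta\le\alpha$. Use Lemma 3 with $p:=L_\theta$ and $\Lambda:=H\sqrt{\ell\theta/\alpha}$. Then $\chi_p\le Cp\sqrt{\alpha/\theta}$. If $|Y|\le2H$, then

$$\|Y\|_{p/(p-1)}\le(\mathbb E|Y|)^{1-1/p}(2H)^{1/p}\le e\big(\mathbb E|Y|+2He^{-p}\big)\le e\big(\mathbb E|Y|+\theta\big).$$

Hence, with $\lambda:=c\sqrt{\theta/\alpha}/L_\theta$ and $c\le1$ small enough,

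$$\lambda\|\mathsf SY\|_2\le\mathbb E|Y|+\theta\qquad\text{whenever }|Y|\le2H.\tag{21}$$

*Step 3: extracting a reference filter.* Applying $\mathsf S$ to (19) gives the same recursion driven by $\tilde\xi_k$. We restore the remaining noise with

$$y_k:=\alpha\zeta_k-\alpha\sum_{i\ge0}\alpha D(I-\alpha D)^i\zeta_{k-1-i}.$$

By (11), $y_{k+1}=(I-\alpha D)y_k+\alpha(\xi_k-\tilde\xi_k)$. By Lemma 3, $\|y_k(x)\|_2\le2\alpha\Lambda$. Define

$$z_k:=\mathsf S(q_k-\eta_k)+y_k,\qquad v_k:=\mathsf Su_k.$$

Then

$$z_{k+1}=z_k+\alpha D(\gamma Pv_k-z_k)+\alpha\xi_k.\tag{22}$$

The variables $q_k,u_k,\eta_k$ are $\mathcal F_k$-measurable, so they are orthogonal to $\xi_t$ for $t\ge k$. Thus $z_k$ and $v_k$ lie in the closed span of the coordinates of $(\xi_t)_{t<k}$, and they are orthogonal to $\xi_k$. Their second moments do not depend on $k$, because $\mathsf S$ commutes with the shift.

Write $m_k:=D(\gamma Pv_k-z_k)$. Taking second moments in (22) gives

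$$0=\alpha\,\mathbb E[m_kz_k^\top+z_km_k^\top]+\alpha^2\,\mathbb E[m_km_k^\top]+\alpha^2W.$$

Therefore $(z_k,v_k)/\sqrt\alpha$ satisfies (7). The set $\mathcal C$ thus contains the point

$$\nu:=\alpha^{-1/2}\max_x\|z_k(x)\|_2,\qquad b(x):=\alpha^{-1/2}\|(Jv_k-z_k)(x)\|_2.$$

*Step 4: the mean slack dominates the bonus.* Put

$$\omega:=\|\mathbb E\eta_k\|_\infty+\sqrt{\theta/\alpha}\,\max_x\|\mathsf S\eta_k(x)\|_2+3\theta\sqrt\ell H.$$

We have $Jv_k-z_k=\mathsf Sg_k+\mathsf S\eta_k-y_k$ and $2\lambda\alpha\Lambda\le2\theta\sqrt\ell H$. Apply (21) to $g_k(x)$ and to $q_k(x)$, and use (20). This gives

$$\lambda\sqrt\alpha\,b\le\Delta+J\bar u-\gamma P\bar u+\omega\mathbf 1,\qquad\lambda\sqrt\alpha\,\nu\le\bar{\mathcal E}+\omega.$$

So $f:=\bar u+H\omega\mathbf 1$ is feasible in (8) at the argument $\lambda^2\alpha$. We conclude that

$$\Psi\big(c\,\theta/L_\theta^2\big)\le2\bar{\mathcal E}+2H\omega.\tag{23}$$

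*Step 5: bounding $\omega$.* Under i.i.d. observation, $\mathbb E[w_t\mid(O_i)_{i<t}]=0$. Hence $\mathbb E\eta_k=0$, and $w_t$ is orthogonal to $\xi_i$ for $i<t$. It is also orthogonal to $\xi_i$ for $i>t$, since it is $\mathcal F_{t+1}$-measurable.

The only term of $w_t(x)$ that is not $\mathcal F_t$-measurable is $\gamma1_{\{X_t=x\}}u_t(s_t')$, and $u_t$ is independent of $O_t$. The projection of $w_t(x)$ onto the span of the noise therefore equals the projection of $\gamma1_{\{X_t=x\}}\bar u(s_t')$ onto $\xi_t(x)$. Its squared norm is at most $d(x)\bar{\mathcal E}^2$. By orthogonality over $t$,

$$\|\mathsf S\eta_k(x)\|_2^2\le\alpha^2d(x)\bar{\mathcal E}^2\sum_{i\ge0}(1-\alpha d(x))^{2i}\le\alpha\bar{\mathcal E}^2.$$

For $\theta\le H^{-2}$, (23) becomes $\Psi(c\theta/L_\theta^2)\le4\bar{\mathcal E}+6\theta H^2$. This proves Theorem 1(ii).

Under Markovian observation, take $\theta=\alpha$. Lemmas 3 and 4 give $\omega\le C(\sqrt{\alpha\ell}\,\|q_k\|_2+\alpha\ell H)$. Since $\alpha\ell H^2\le1$, (23) proves Theorem 3(ii).

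*Step 6: the transient.* Start from $Q_0=2H\mathbf 1$, and let $\pi$ be the policy in Lemma 1. Since $R\ge0$ and $V_Q\ge\Pi^\pi Q$, (3) gives

$$\mathbb EQ_{k+1}\ge M_\pi\mathbb EQ_k+\alpha\,\mathbb Ew_k.$$

Under i.i.d. observation, $\mathbb Ew_k=0$, so $\mathbb EQ_k\ge2HM_\pi^k\mathbf 1$. Under Markovian observation, Lemma 4 and (4) show that this bound loses at most $16\alpha\ell H^2\mathbf 1$. Lemma 1 and $Q^*\le H\mathbf 1$ now prove part (iii) of both theorems. ∎

## G Proof of Theorems 2 and 3(iv)

Write $\alpha^*:=\alpha^*(\varepsilon)$. Proposition 2(i) gives $\alpha^*\ge\varepsilon^2/(4H^3)$.

*Upper bounds.* In the i.i.d. and Markovian models, respectively, choose

$$\alpha:=\frac{c_1}{L^2}\min\Big\{\alpha^*,\frac{\varepsilon}{H^2}\Big\},\qquad\alpha:=\frac{c_1}{L^3}\min\Big\{\alpha^*,\frac{\varepsilon}{t_{\rm mix}H^2}\Big\}.$$

Then $L_\alpha\le CL\log(e/c_1)$. In the Markovian model, we also have $\ell\le2t_{\rm mix}L_\alpha$. For a small universal $c_1$, all step-size conditions hold. By (6), the first two terms in part (i) are then each at most $\varepsilon/3$. The third is at most $\varepsilon/3$ for all $k\ge CL^2\tau/\alpha$. This gives both upper bounds.

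*Lower bound under i.i.d. observation.* Suppose $N(\varepsilon,\alpha)<\infty$, and put $\theta:=\min\{\alpha,\varepsilon/H^2\}$. Theorem 1(ii) gives $\Psi(c\theta/L_\theta^2)\le12\varepsilon$. By (6), $\theta\le CL_\theta^2\alpha^*$.

If $\theta\ge\alpha^*$, then $L_\theta\le CL$. So in every case $\theta\le CL^2\alpha^*$, and

$$\frac1\alpha\ge\frac1\theta-\frac{H^2}\varepsilon\ge\frac{c\,\Gamma(\varepsilon)}{L^2\varepsilon^2}-\frac{H^2}\varepsilon.$$

Since $\varepsilon\le H/2$, Theorem 1(iii) gives $N(\varepsilon,\alpha)\ge\tau/(4\alpha)$. This proves Theorem 2.

*Lower bound under Markovian observation.* Suppose $32\alpha\ell H^2\le\varepsilon$ and $N(\varepsilon,\alpha)<\infty$. Theorem 3(ii) gives $\Psi(c\alpha/L_\alpha^2)\le C\varepsilon$, so $\alpha\le CL^2\alpha^*$ as above. Theorem 3(iii) gives $N(\varepsilon,\alpha)\ge\tau/(8\alpha)$. ∎

## H Calculation for Example 2

Number the pairs $1,\dots,4$ in the stated order. Then $\Delta=(0,0,0,\frac12)$ and $\sigma=(0,0,\frac12,0)$. For admissible $K$, let $z$ be the process (9), and put

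$$g:=(JK-I)z,\qquad y:=z_1-z_2=g_2-g_1,\qquad m:=\gamma z_3-z_1.$$

Direct substitution gives

$$\mathrm dy=\big[\tfrac\delta2(m+\gamma g_3)-d_2y\big]\mathrm dt,\qquad\mathrm dm=\big[-(d_1+d_3)m+\rho\big]\mathrm dt+\tfrac\gamma4\,\mathrm dB_t(3),$$

where $\rho:=d_3\gamma^2g_1-d_1\gamma g_3-d_3(1-\gamma^2)z_1$.

*Lower bound.* Let $\beta:=b_K(1)+b_K(2)+b_K(3)+\nu_K/H$. Then $\|y\|_2$, $\|g_3\|_2$ and $\|\rho\|_2$ are at most $\beta$. Stationarity of $\mathbb Em^2$ and of $\mathbb E[ym]$ gives

$$2(d_1+d_3)\|m\|_2^2=2\mathbb E[m\rho]+\gamma^2/16,\qquad\delta\|m\|_2^2\le C\beta(\|m\|_2+\beta).\tag{24}$$

If $\beta\ge\|m\|_2$, the first relation gives $\beta\ge c$. Otherwise it gives $\|m\|_2\ge c$, and the second gives $\beta\ge c\delta$. So $\beta\ge c\delta$ in both cases.

Following optimal actions with the larger bonus shows that $\mathcal B(b)\ge\frac H4(b(1)+b(2)+b(3))$. Hence $\Psi(\theta)\ge c\sqrt\theta\,\delta H$, and $\Gamma(\varepsilon)\ge c\delta^2H^2$.

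Now take $K=\Pi^\pi$, where $\pi$ selects the first action at both states. Solving (5) for $(z_1,z_3)$ gives

$$\Sigma_K(1,1)=\frac{d_1\gamma^2}{8(d_1+d_3)(1-\gamma^2)},\qquad\Sigma_K(3,3)=\Sigma_K(1,1)+\tfrac18.$$

The coordinates $z_2$ and $z_4$ are time averages of $\gamma z_3$ and $\gamma z_1$. Thus $\nu_\pi^2\asymp H$, and Proposition 2(i) gives $\Gamma(\varepsilon)\ge cH$.

*Upper bound.* For this same gain, $g_1=g_3=0$, so $\|\rho\|_2\le C$. By (24), $\|m\|_2\le C$. The equation for $y$ then gives $b_K(2)=\|y\|_2\le C\delta$. Also $b_K(4)\le2\nu_\pi$.

Take $\theta:=c\varepsilon^2/(H+\delta^2H^2)$ with $\varepsilon\le\frac12$. Then $\sqrt\theta\,b_K(4)\le\frac12$, so $f=H\sqrt\theta\,b_K(2)\mathbf 1$ is feasible in (1). Therefore

$$\Psi(\theta)\le C\sqrt\theta\,(\sqrt H+\delta H)\le\varepsilon.$$

Together with the lower bounds, this proves $\Gamma(\varepsilon)\asymp H+\delta^2H^2$. ∎
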